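# Sequential KL-barycenter design: how many behavior policies are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the evaluation of $N$ target policies, and the selection of the best one, in an unknown episodic environment. Data may be collected with $M$ behavior policies, chosen one after another. Suppose that a designer who knew the environment could keep all importance weights below $\sigma$. For $2\le\sigma\le N\le 2^{c\sigma/\varepsilon}$, we show that the minimax number of episodes for accuracy $\varepsilon$ is, up to powers of $\log N$, equal to $N/\varepsilon^2$ if $M=1$ and to $(\sigma/\varepsilon^2)\max\{1,\varepsilon N/\sigma\}^{1/M}$ if $M\ge2$. The upper bound needs no Markov property and does not depend on the horizon or on the numbers of states and actions. It is attained by weighted KL-barycenters that hand over to a fixed starting policy during the episode. For every set of deterministic targets, we also determine up to a constant factor how many behavior policies are needed at any sufficiently large polynomial budget.

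**Keywords:** policy evaluation and selection, importance sampling, behavior policy design, deployment complexity.

## 1 Introduction

Importance sampling (IS) allows many target policies to be evaluated from one data set. Its cost is governed by the importance weights, and hence by the behavior policy that collected the data. For stochastic bandits, Weissmann et al. (2025) proposed to sample from the KL-barycenter of the targets, or from the barycenters of several clusters of targets. They asked how behavior policies should be designed and whether using several can pay off. They left the extension to contextual bandits and Markov decision processes (MDPs) open.

In a bandit all weights are known in advance, and a single mixture of the cluster barycenters already matches the guarantee of the clustered method (Lemma 2.1). An unknown environment is different. Two policies may disagree at most states and still generate the same trajectories, because those states are never reached. The overlap between the targets must then be learned from data, which must themselves be collected with some behavior policy. Since deploying a new policy is often expensive, we ask:

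> *Q: How many episodes are needed to evaluate a set of target policies in an unknown environment if only $M$ behavior policies may be deployed? How should these policies be designed?*

Our benchmark is $\sigma_*$, the smallest maximal importance weight attainable with full knowledge of the environment. If $\sigma_*\le\sigma$, a designer with this knowledge needs at most about $\sigma\log N/\varepsilon^2$ episodes. We prove three results.

1. **Each stage takes a root.** Given any starting policy with weights essentially bounded by $\Lambda$, a design with $M\ge2$ stages evaluates all targets from about $(\sigma/\varepsilon^2)\max\{1,\varepsilon\Lambda/\sigma\}^{1/M}$ episodes (Theorem 4.2). The KL-barycenter gives $\Lambda=N$.
2. **The rate is optimal** in $N$, $M$, $\sigma$ and $\varepsilon$ jointly, up to powers of $\log N$ (Theorem 4.6). In the worst case, designs fixed before any interaction, clustered or not, cost almost as much as running each target separately.
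3. **The exponent $1/M$ is correct for every deterministic target set.** Its base is a combinatorial parameter of the set (Theorem 5.1). For stationary policies with two actions, this ties the number of behavior policies to the Littlestone dimension.

**Outline.** Section 2 states the problem and describes the design. Section 3 discusses earlier work. Section 4 contains the upper and lower bounds, and Section 5 treats individual target sets. Proofs are in the appendix. Throughout, $c$, $C$ and $C_0$ are positive absolute constants.

## 2 Formalization of the problem and approach

**Episodes and policies.** An episode consists of a trajectory $\tau=(x_1,a_1,\dots,x_H,a_H)$ and a return $R\in[0,1]$. Observations and actions come from finite sets $\mathcal X$ and $\mathcal A$ of arbitrary size. Write $s_h=(x_1,a_1,\dots,x_h)$ and $\tau_h=(s_h,a_h)$. The environment specifies arbitrary, unknown laws of $x_h$ given $\tau_{h-1}$ and of $R$ given $\tau$. It may end an episode early by emitting a terminal observation, which then repeats while every policy plays a fixed default action. The model includes contextual bandits, MDPs and partially observable MDPs.

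A policy $\pi$ specifies action probabilities $\pi(a\mid s_h)$. Put
$$\pi[\tau_h]=\prod_{h'\le h}\pi(a_{h'}\mid s_{h'}),\qquad \pi[\tau_0]=1 .$$
Its trajectory law factorizes as $P^\pi(\tau_h)=e(s_h)\pi[\tau_h]$, where $e$ depends only on the environment. Likelihood ratios between policies can therefore be computed without knowing the environment. Drawing a policy at random at the start of an episode again gives a policy, and $\pi[\cdot]$ is linear under such mixing.

**Best-policy selection.** The targets $\Pi_N=\{\pi_1,\dots,\pi_N\}$ are known. They have laws $P_i$, expectations $\mathbb E_i$ and values $v_i=\mathbb E_iR$. The regret of selecting $\pi_i$ is $\max_{i'}v_{i'}-v_i$.

An *$M$-stage procedure* chooses, at the start of each stage, a behavior policy and a number of episodes. It may use private randomness and all data from earlier stages. Its *budget* $n\ge1$ bounds the total number of episodes. Our lower bounds remain valid if the episodes of a stage use different policies, provided all are fixed when the stage begins. A clustered design computed without interaction thus counts as one stage.

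**The benchmark.** For a probability vector $w$, the *weighted KL-barycenter* $\pi_w$ draws $i\sim w$ and follows $\pi_i$ for the whole episode. Its law is $P_w=\sum_iw_iP_i$. Define
$$\sigma_*=\min_\nu\max_i\max_{\tau:P_i(\tau)>0}\frac{P_i(\tau)}{P^\nu(\tau)},\qquad S=\sum_\tau\max_iP_i(\tau),\qquad \mathcal C=\sup_{w>0}\sum_iw_i\,\mathbb E_i\frac{P_i(\tau)}{P_w(\tau)},$$
where $\nu$ ranges over all policies. Here $S$ is the sum of Shtarkov (1987), and $\mathcal C-1$ is the chi-squared capacity of Eldowa et al. (2024). All three quantities depend on the environment.

**Lemma 2.1.** *We have $\mathcal C\le S\le\sigma_*\le N$. If $\Pi_N$ is split into clusters, and the barycenter of cluster $j$ has maximal weight $\sigma_{\mathrm c}^{(j)}$ for its own members, then $\sigma_*\le\sum_j\sigma_{\mathrm c}^{(j)}$.*

If a behavior policy has weights at most $\Lambda$, the summands of the IS estimator lie in $[0,\Lambda]$ and have second moment at most $\Lambda$. By Bernstein's inequality,
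$$C\Lambda\varepsilon^{-2}\log(2N/\delta)\tag{1}$$
episodes then give all values within $\varepsilon$ with probability $1-\delta$.

Let $n_M(\Pi_N,\sigma,\varepsilon)$ be the least budget with which an $M$-stage procedure has regret at most $\varepsilon$, with probability at least $0.9$, in every environment with $\sigma_*\le\sigma$. Let $n_M(N,\sigma,\varepsilon)$ be its supremum over $\mathcal X,\mathcal A,H$ and all sets of at most $N$ targets.

**Behavior policy design.** Fix a starting policy $\mu$ with $P_i\ll P^\mu$ for all $i$, and a number $\Lambda\ge1$. Put
$$W_i(h)=\frac{\pi_i[\tau_h]}{\mu[\tau_h]},\qquad W_w(h)=\sum_iw_iW_i(h),\qquad L=1+\lfloor\log_2\Lambda\rfloor .$$
The *switching barycenter* $\beta_w$ draws $\ell$ uniformly from $\{0,\dots,L-1\}$. It follows $\pi_w$ up to the first time $h\ge0$ with $W_w(h)\ge2^\ell$, and follows $\mu$ afterwards. Switching preserves any advantage over $\mu$ that the barycenter has gained during the episode.

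**Lemma 2.2.** *Whenever $P^\mu(\tau_h)>0$,*
$$\beta_w[\tau_h]\ge\frac{\mu[\tau_h]}{2L}\min\Big\{\Lambda,\ \max_{0\le h'\le h}W_w(h')\Big\}.$$

We use geometrically increasing levels $b_1\le\dots\le b_M=\Lambda$. Stage $j$ covers each target until its weight $W_i$ first exceeds $b_j$. From these data we learn a barycenter that covers the same initial segments with much smaller weights. Lemma 2.2 lets the next stage spend the saving on reaching $b_{j+1}$. Since the stages are indexed by weight levels rather than time steps, the horizon plays no role. The parameters $m,K$ and the scores $\widehat g_{ij}$ below are defined in Section 4.1.

---

**Algorithm 1: Best-policy selection using switching KL-barycenters**

*Input:* targets $\Pi_N$, starting policy $\mu$, number of stages $M\ge2$, parameters $\sigma,\Lambda,\varepsilon,\delta$.

1. Set $\nu_1=\mu$.
2. For $j=1,\dots,M-1$:
   - Collect $m$ episodes with $\nu_j$, and set $u_i=1$ for all $i$.
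   - For $r=1,\dots,m$, put $w^r=u/\sum_iu_i$. Then multiply each $u_i$ by $1+\widehat g_{ij}(w^r)/(4K)$, computing the score from episode $r$.
   - Set $\bar w_j=\frac1m\sum_rw^r$ and $\nu_{j+1}=\beta_{\bar w_j}$.
3. Collect $m$ episodes $(\tau^r,R^r)$ with $\nu_M$ and compute
$$\widehat v_i=\frac1m\sum_{r=1}^m\min\Big\{\frac{\pi_i[\tau^r]}{\nu_M[\tau^r]},K\Big\}R^r .$$
4. Select a target that maximizes $\widehat v_i$.

---

## 3 Related Work

**Behavior policy optimization.** Hanna et al. (2017) and Jain et al. (2024) update a behavior policy repeatedly to reduce mean squared error. Dann et al. (2023) and Chen et al. (2025) bound the cost of evaluating many policies in tabular MDPs, and Dragazis et al. (2026) treat linear bandits. Tabular methods exploit overlap between state-action distributions. In small MDPs this can be much more favorable than overlap between trajectories, so their bounds and ours are incomparable.

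**Policy search without structural assumptions.** Uniform exploration costs of order $|\mathcal A|^H\log N/\varepsilon^2$ episodes (Kearns et al., 1999). Jia et al. (2023) study when a policy class permits less. Papini et al. (2019) and Eldowa et al. (2024) treat trajectories as feedback shared between policies. The regret bound of the latter implies selection from order $\mathcal C\log N/\varepsilon^2$ episodes, with a new behavior policy in every episode. Theorem 4.2 attains this order, up to logarithms, with $O(\log N)$ behavior policies, and it also estimates every value.

**Limited adaptivity.** In tabular and linear MDPs, polynomial sample complexity requires about $H$ deployments (Huang et al., 2022; Qiao et al., 2022; Zhang et al., 2022). Our lower bounds build on the same principle, that a hidden path can be learned only a little at a time. Haghtalab et al. (2025) prove a trade-off of root type for multi-distribution learning. To our knowledge, no matching trade-off was known for arbitrary policy sets in unstructured environments.

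**Borrowed ideas.** Lemma 2.2 is the device of Dawid et al. (2011) for retaining the running maximum of a likelihood ratio, used here as a sampling rule. Raising levels in stages is familiar from rare-event simulation (Rubinstein and Kroese, 2004). Our score is a stopped, trajectory-level version of the coverage objective of Amortila et al. (2024). We also use the multiplicative update of Cesa-Bianchi et al. (2007) and the weight clipping of Ionides (2008).

## 4 Policy Evaluation with Switching KL-Barycenters

### 4.1 Regret upper bound

The starting policy only has to satisfy a tail bound.

**Assumption 4.1.** For every $i$, we have $P_i\ll P^\mu$ and $P_i(W_i(H)>\Lambda)\le\varepsilon/4$.

Set
$$B=\frac{128M\sigma}{\varepsilon},\qquad \rho=\max\Big\{1,\frac\Lambda B\Big\}^{1/M},\qquad b_j=\min\{\Lambda,B\rho^j\},$$
$$K=2L\rho B,\qquad \lambda=\log\frac{2NM}{\delta},\qquad m=\Big\lceil\frac{512MK\lambda}{\varepsilon}\Big\rceil .$$
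Then $1\le b_1\le\rho B$, $b_{j+1}\le\rho b_j$ and $b_M=\Lambda$.

Let $t_{ij}\ge1$ be the first time $h$ with $W_i(h)>b_j$, or $H$ if there is none. For strictly positive $w$, define
$$X_{ij}(w)=\max_{0\le h\le t_{ij}}\frac{W_i(h)}{W_w(h)}\ge1,\qquad \phi_{ij}(w)=\frac{X_{ij}(w)}{X_{ij}(w)+B}.$$
Thus $\phi_{ij}(w)$ is small when $\pi_w$ covers target $i$ up to time $t_{ij}$. The importance weights of stage $j$, and the event on which they are usable, are
$$Y_{ij}(h)=\frac{\pi_i[\tau_h]}{\nu_j[\tau_h]},\qquad G_{ij}=\{Y_{ij}(h)\le K\text{ for all }h<t_{ij}\}.$$
The quantity
$$f_{ij}^w(\tau_h)=\phi_{ij}(w)\,\mathbf 1_{G_{ij}}\,\mathbf 1\{t_{ij}=h\}$$
depends only on the prefix $\tau_h$. We set it to zero if $\pi_i[\tau_h]=0$. The score of an episode is
$$\widehat g_{ij}(w)=\sum_{h=1}^HY_{ij}(h-1)\sum_{a\in\mathcal A}\pi_i(a\mid s_h)\,f_{ij}^w(s_h,a).\tag{2}$$
The action that carries $W_i$ above $b_j$ may be too rare to appear in the data. The inner sum accounts for it exactly, which is possible because the policies are known.

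**Theorem 4.2.** *Let $M\ge2$ and $\varepsilon,\delta\in(0,1)$. Suppose that $\mathcal C\le\sigma$ and that Assumption 4.1 holds. Algorithm 1 uses $M$ behavior policies and at most*
$$CM^3\log(2\Lambda)\log\Big(\frac{2NM}\delta\Big)\cdot\frac{\sigma}{\varepsilon^2}\max\Big\{1,\frac{\varepsilon\Lambda}{\sigma}\Big\}^{1/M}$$
*episodes. With probability at least $1-\delta$, we have $|\widehat v_i-v_i|\le\varepsilon$ for all $i$, and hence the regret is at most $2\varepsilon$.*

The proof is in Appendix B.1. By Lemma 2.1, the theorem applies in particular when $\sigma_*\le\sigma$.

**Remark.** Tail bounds like Assumption 4.1 govern the sample size of ordinary IS (Chatterjee and Diaconis, 2018). When the log-weights concentrate, $\log\Lambda$ is close to $\max_i\mathrm{KL}(P_i\Vert P^\mu)$. Theorem 4.2 divides this exponent by $M$.

### 4.2 On the choice of the starting policy

None of the following choices requires interaction with the environment.

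**Proposition 4.3.** *Assumption 4.1 holds in each of these cases.*

1. *$\mu$ is the unweighted KL-barycenter and $\Lambda=N$.*
2. *$\mu$ plays uniformly random actions and $\Lambda=|\mathcal A|^H$.*
3. *$S\le\sigma$, $\ \mu(a\mid s_h)\propto\max_i\pi_i[s_h,a]$, and $\Lambda=e^{4\sigma/\varepsilon}$.*
4. *The environment belongs to a family that is closed under changes of the return distribution. Throughout this family, some one-stage procedure with budget $n_0$ estimates all values within $\varepsilon/8$ with probability $0.9$. The policy $\mu$ is the equal mixture of its average behavior policy and the KL-barycenter, and $\Lambda=4n_0$.*

The third policy is the sequentially normalized maximum likelihood rule (Roos and Rissanen, 2008). With it, $O(\sigma/\varepsilon)$ behavior policies and $\mathrm{poly}(\sigma/\varepsilon)\log N$ episodes always suffice. The fourth case shows that Theorem 4.2 takes the $M$-th root of the cost of any one-stage evaluation method. The proof is in Appendix B.2.

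### 4.3 Lower bound

**Example 4.4 (locks behind a gate).** Fix integers $p,D\ge0$ and $q\ge1$, and a gap $\Delta\in(0,1/4]$. Put $\gamma=2^{-p}$ and $k=2^q$. Actions are bits, and an episode has three parts.

- *Gate.* A context $x_1$ is drawn uniformly from a large finite set. After $p$ actions, the episode ends unless they spell a hidden word assigned to $x_1$.
- *Address.* The next $q$ actions select one of $k$ locks.
- *Lock.* Lock $l$ has a hidden password $\theta_l\in\{0,1\}^D$. The episode ends after the first action that departs from it.

Returns are Bernoulli with mean $1/2$, except that opening one hidden lock $J$ gives mean $1/2+\Delta$. Taking the history as the state makes this a finite MDP.

There are $k2^D$ targets. Each plays uniformly at the gate, and then plays a fixed address and a fixed password. The target $(J,\theta_J)$ has value $1/2+\gamma\Delta$, and all others have value $1/2$.

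Given $x_1$, the targets can generate only $2^p-1+k(D+1)$ trajectories, each with probability at most $\gamma$. A designer who knows the environment can choose among them uniformly, so
$$\sigma_*\le1+\gamma\big(k(D+1)-1\big).\tag{3}$$

**Proposition 4.5.** *Suppose that an $M$-stage procedure with budget $n$ selects the best target with probability at least $0.9$ in every instance of Example 4.4 with $100n^2$ contexts. Then:*

*(a) $\ n\ge k2^D/(10\gamma\Delta^2)$ if $M=1$ or $D=0$;*

*(b) $\ n\ge 2^{-27}\,k\,2^{D/M}/\gamma$ for every $M$.*

Choosing the parameters of the example gives the minimax rate. The proofs are in Appendices B.3 and B.4.

**Theorem 4.6.** *Let $0<\varepsilon\le1/64$ and $2\le\sigma\le N\le2^{\sigma/(64\varepsilon)}$. Put*
$$r_1=\frac N{\varepsilon^2},\qquad r_M=\frac{\sigma}{\varepsilon^2}\max\Big\{1,\frac{\varepsilon N}{\sigma}\Big\}^{1/M}\quad(M\ge2).$$
*Then, for every $M\ge1$,*
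$$\frac{c\,r_M}{\log N}\le n_M(N,\sigma,\varepsilon)\le C\,r_M\min\{M,\log N\}^3\log^2N .$$

**Remark.** Within this range, two behavior policies reach the benchmark $\sigma/\varepsilon^2$ up to powers of $\log N$ if $N\le\sigma/\varepsilon$. If $N\ge(\sigma/\varepsilon)^2$, the number needed for this is of order $\log N/\log\log N$.

Some upper limit on $N$ is necessary. For $M\ge2$, Proposition 4.3(3) allows $N$ to be replaced by $e^{8\sigma/\varepsilon}$ in the factor $r_M$ of the upper bound. For larger target sets, the lower bound at $N=\lfloor2^{\sigma/(64\varepsilon)}\rfloor$ persists by monotonicity.

## 5 Best-policy selection for a given set of deterministic targets

Theorem 4.6 describes the worst target set. For deterministic targets we can describe each set separately.

A target is *consistent* with a history if it would take all the actions in that history. Let $\deg(s_h)$ be the number of distinct actions taken at $s_h$ by the targets consistent with $s_h$. The *width* of a trajectory consistent with some target is
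$$\omega(\tau)=1+\sum_{h=1}^H\big(\deg(s_h)-1\big).$$
It counts $\tau$ and its *side branches*, the prefixes $(s_h,a)$ with $a\ne a_h$ that are consistent with some target.

The *lock number* $\Lambda_\sigma$ of $\Pi_N$ is the largest number of trajectories of width at most $\sigma$ that the targets generate in one environment with deterministic observations. This environment need not satisfy $\sigma_*\le\sigma$. For $\sigma\ge1$ we have $1\le\Lambda_\sigma\le N$.

**Theorem 5.1.** *For every set $\Pi_N$ of deterministic policies and all $\sigma\ge1$, $\varepsilon\in(0,1)$ and $M\ge1$,*
$$\frac{0.9}{\sigma}\,\Lambda_\sigma^{1/M}\le n_M(\Pi_N,\sigma,\varepsilon)\le\frac{C_0\,\sigma\log^5(2N)}{\varepsilon^2}\,\Lambda_\sigma^{1/M}.$$

The two prefactors differ polynomially. This is enough to determine the number of behavior policies up to a constant factor.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $n\ge(C_0\sigma\varepsilon^{-2}\log^5(2N))^2$. The least $M_*$ with $n_{M_*}(\Pi_N,\sigma,\varepsilon)\le n$ satisfies*
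$$\frac{\log\Lambda_\sigma}{2\log n}\le M_*\le\max\Big\{1,\Big\lceil\frac{2\log\Lambda_\sigma}{\log n}\Big\rceil\Big\}.$$
*Suppose further that the targets are maps from observations to $\mathcal A=\{0,1\}$, with Littlestone dimension $d$. With $d'=\min\{d,H,\lfloor\sigma\rfloor-1\}$,*
$$\frac{d'}{2\log_2n}\le M_*\le\max\{1,d'\}.$$

The Littlestone dimension is the largest depth of a complete binary tree of observations in which every branch is followed by some target. For example, $N$ threshold rules have $d=\lfloor\log_2N\rfloor$, while rules that each depart from a default at a single observation have $d\le1$. The proofs are in Appendix C.

## 6 Conclusion

Several behavior policies are useful in an unknown environment when they are chosen in sequence. With $M$ of them, the overhead caused by not knowing how the targets overlap falls to its $M$-th root. Switching KL-barycenters attain this rate without any assumption on the dynamics, and no procedure does substantially better in the worst case.

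Some gaps remain. The bounds in Theorem 4.6 differ by logarithmic factors. The algorithm takes $\sigma$ and $\Lambda$ as inputs and enumerates the targets. The characterization for individual target sets is proved only for deterministic policies.

## A Proofs of Section 2

*Proof of Lemma 2.1.* Summing $\sum_iw_iP_i(\tau)^2/P_w(\tau)\le\max_iP_i(\tau)$ over $\tau$ gives $\mathcal C\le S$. For an optimal $\nu$, summing $\max_iP_i(\tau)\le\sigma_*P^\nu(\tau)$ gives $S\le\sigma_*$.

Now mix the cluster barycenters with probabilities proportional to $\sigma_{\mathrm c}^{(j)}$. Every target then has weights at most $\sum_j\sigma_{\mathrm c}^{(j)}$. Singleton clusters give $\sigma_*\le N$. ∎

*Proof of Lemma 2.2.* Let $U$ be the minimum in the statement. Since $W_w(0)=1$, we have $1\le U\le\Lambda$, so $\ell=\lfloor\log_2U\rfloor$ lies in $\{0,\dots,L-1\}$. This component of $\beta_w$ switches at a time $h_0\le h$ determined by the trajectory. Its contribution to $\beta_w[\tau_h]$ is
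$$\frac1L\,\pi_w[\tau_{h_0}]\frac{\mu[\tau_h]}{\mu[\tau_{h_0}]}=\frac{W_w(h_0)}L\mu[\tau_h]\ge\frac{2^\ell}{L}\mu[\tau_h]\ge\frac U{2L}\mu[\tau_h].\qquad∎$$

## B Proofs of Section 4

### B.1 Proof of Theorem 4.2

All weight vectors in the algorithm are strictly positive. By Lemma 2.2, $P_i\ll P^{\nu_j}$ for all $i,j$. Put
$$\kappa=\frac{\varepsilon}{16M},\qquad g_{ij}(w)=\mathbb E_i\big[\phi_{ij}(w)\mathbf 1_{G_{ij}}\big].$$
Here $\mathbb E_i$ refers to a fresh episode, with the behavior policies held fixed.

The first lemma shows that covering a target up to one level also covers it up to the next.

**Lemma B.1.** *Let $j<M$ and $P_i(\tau)>0$. At every time $h$ with $W_i(h)\le b_{j+1}$,*
$$\frac{\pi_i[\tau_h]}{\beta_w[\tau_h]}\le\frac KB\,X_{ij}(w).$$

*Proof.* Write $t=t_{ij}$ and $X=X_{ij}(w)$. Since $K/B=2L\rho$, Lemma 2.2 reduces the claim to
$$W_i(h)\le\rho X\min\Big\{\Lambda,\max_{h'\le h}W_w(h')\Big\}.$$
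For the first term of the minimum, use $W_i(h)\le b_{j+1}\le\Lambda$ and $\rho X\ge1$. For the second, if $h\le t$ then $W_i(h)\le XW_w(h)$. If $h>t$, then $t<H$, so $W_i(t)>b_j$ and
$$W_i(h)\le\rho b_j\le\rho W_i(t)\le\rho XW_w(t).\qquad∎$$

**Lemma B.2.** *Each $g_{ij}$ is convex, and $\sum_iw_ig_{ij}(w)\le2\sigma/B$ for every strictly positive probability vector $w$.*

*Proof.* Neither $t_{ij}$ nor $G_{ij}$ depends on $w$, and
$$\phi_{ij}(w)=\max_{h\le t_{ij}}\frac{W_i(h)}{W_i(h)+BW_w(h)}$$
is a maximum of convex functions of $w$. This proves convexity.

The process $Z_h=W_i(h)/W_w(h)$ is a martingale under $P_w$, with $Z_H=P_i/P_w$. The Cauchy–Schwarz inequality and Doob's $L^2$ inequality give
$$\mathbb E_i\max_hZ_h=\mathbb E_{P_w}\big[Z_H\max_hZ_h\big]\le2\,\mathbb E_{P_w}Z_H^2=2\,\mathbb E_i\frac{P_i}{P_w}.$$
Since $\phi_{ij}(w)\le\max_hZ_h/B$, averaging over $i\sim w$ gives the bound $2\mathcal C/B$. ∎

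Although (2) has $H$ terms, the bound on its second moment does not involve $H$.

**Lemma B.3.** *For an episode drawn from $\nu_j$,*
$$\mathbb E\,\widehat g_{ij}(w)=g_{ij}(w),\qquad \mathbb E\,\widehat g_{ij}(w)^2\le2Kg_{ij}(w).$$

*Proof.* Drop the indices $i,j,w$. Let $\xi_h\ge0$ be the $h$-th term of (2), which is a function of $s_h$. The likelihood ratio of $s_h$ between $P_i$ and $P^{\nu_j}$ is $Y(h-1)$. A change of measure therefore gives, for $h'\ge h$,
$$\mathbb E[\xi_{h'}\mid s_h]=Y(h-1)\,\mathbb E_i[f(\tau_{h'})\mid s_h],$$
where both sides vanish if $Y(h-1)=0$. Under $P_i$ we have $\sum_hf(\tau_h)=\phi\mathbf 1_G\le1$. Taking $h=1$ and summing over $h'$ proves unbiasedness. For general $h$ we obtain
$$\mathbb E\Big[\sum_{h'\ge h}\xi_{h'}\Bigm|s_h\Big]\le Y(h-1).$$
If $\xi_h>0$, then $t=h$ and $G$ hold for some prefix $(s_h,a)$, which forces $Y(h-1)\le K$. Hence
$$\mathbb E\,\widehat g^2\le2\sum_h\mathbb E\Big[\xi_h\sum_{h'\ge h}\xi_{h'}\Big]\le2K\sum_h\mathbb E\xi_h=2Kg.\qquad∎$$

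**Lemma B.4.** *Let $j<M$. Conditionally on the earlier stages, with probability at least $1-\delta/M$ we have $g_{ij}(\bar w_j)\le\kappa$ for all $i$.*

*Proof.* Put $\eta=1/(4K)$, and let $u_i^r$ be the value of $u_i$ after $r$ updates. The vector $w^r$ depends only on the first $r-1$ episodes of the stage. Write $\mathbb E^{(r)}$ for expectation given these episodes. By Lemmas B.2 and B.3,
$$\mathbb E^{(r)}\sum_iu_i^r=\Big(1+\eta\sum_iw_i^rg_{ij}(w^r)\Big)\sum_iu_i^{r-1}\le e^{2\eta\sigma/B}\sum_iu_i^{r-1}.$$
By Markov's inequality, except with probability $Ne^{-\lambda}=\delta/(2M)$,
$$\sum_iu_i^m\le\exp(\lambda+2\eta\sigma m/B).\tag{4}$$

For $x\ge0$ we have $(1+x)^{-1}\le1-x+x^2$. Lemma B.3 thus gives
$$\mathbb E^{(r)}\frac1{1+\eta\widehat g_{ij}(w^r)}\le1-(\eta-2K\eta^2)g_{ij}(w^r)\le e^{-\eta g_{ij}(w^r)/2}.$$
So $\exp\big(\frac\eta2\sum_{r'\le r}g_{ij}(w^{r'})\big)/u_i^r$ is a supermartingale started at $1$. By Markov's inequality and a union bound, except with probability $\delta/(2M)$, every $i$ satisfies
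$$\frac\eta2\sum_{r\le m}g_{ij}(w^r)\le\lambda+\log u_i^m.\tag{5}$$
Combining (4), (5) and convexity yields
$$g_{ij}(\bar w_j)\le\frac1m\sum_rg_{ij}(w^r)\le\frac{4\sigma}B+\frac{16K\lambda}m\le\kappa.\qquad∎$$

*Proof of Theorem 4.2.* With probability at least $1-(M-1)\delta/M$, the conclusion of Lemma B.4 holds for all $j<M$. Condition on such an outcome of the first $M-1$ stages, and fix $i$.

For $h<t_{i1}$ we have $Y_{i1}(h)=W_i(h)\le b_1\le K$, so $P_i(G_{i1}^c)=0$. By Lemma B.1, the event $X_{ij}(\bar w_j)\le B$ implies $G_{i,j+1}$. On its complement, $\phi_{ij}(\bar w_j)>1/2$. Therefore
$$P_i(G_{i,j+1}^c)\le P_i(G_{ij}^c)+2g_{ij}(\bar w_j)\le P_i(G_{ij}^c)+2\kappa .$$
Write $X=X_{i,M-1}(\bar w_{M-1})$ and $\phi=X/(X+B)$. It follows that
$$\mathbb E_i\phi\le\kappa+2(M-2)\kappa\le\varepsilon/8 .$$

Let $Y=\pi_i[\tau]/\nu_M[\tau]$. On the event $W_i(H)\le\Lambda=b_M$, Lemma B.1 gives
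$$\min\{Y/K,1\}\le\min\{X/B,1\}\le2\phi .$$
Together with Assumption 4.1, this shows
$$\mathbb E_i\min\{Y/K,1\}\le\varepsilon/2.\tag{6}$$

By (6), the bias of $\widehat v_i$ is at most $P_i(Y>K)\le\varepsilon/2$ in absolute value. Its summands lie in $[0,K]$. Again by (6), their second moment is at most
$$\mathbb E_{\nu_M}[Y\min\{Y,K\}]=\mathbb E_i\min\{Y,K\}\le K\varepsilon/2 .$$
Bernstein's inequality gives
$$\mathbb P\big(|\widehat v_i-\mathbb E\widehat v_i|>\varepsilon/2\big)\le2\exp\Big(-\frac{3m\varepsilon}{16K}\Big)\le2e^{-\lambda}=\frac\delta{NM}.$$
A union bound over $i$ proves the accuracy claim. The number of episodes is $Mm\le CM^3L\lambda\rho\sigma/\varepsilon^2$, and $\rho\le\max\{1,\varepsilon\Lambda/\sigma\}^{1/M}$. ∎

### B.2 Proof of Proposition 4.3

In the first two cases, $\pi_i[\tau]\le\Lambda\mu[\tau]$ for every $\tau$.

For the third case, put $\psi(\tau_h)=\max_i\pi_i[\tau_h]$. Where $\psi(\tau_{h-1})>0$, define
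$$z(s_h)=\frac{\sum_a\psi(s_h,a)}{\psi(\tau_{h-1})}\ge1 .$$
Elsewhere $\mu$ is arbitrary, and we set $z=1$. If $\psi(\tau)>0$, telescoping gives $\mu[\tau]=\psi(\tau)/\prod_hz(s_h)$. Thus $P_i\ll P^\mu$ and
$$\log W_i(H)\le\sum_h(z(s_h)-1).$$
Let $S_h=\sum_{\tau_h}\max_iP_i(\tau_h)$, so that $S_0=1$ and $S_H=S$. Then
$$\mathbb E_i[z(s_h)-1]\le\sum_{s_h}e(s_h)\psi(\tau_{h-1})\big(z(s_h)-1\big)=S_h-S_{h-1}.$$
The nonnegative variable $\sum_h(z(s_h)-1)$ therefore has mean at most $S-1\le\sigma$. Markov's inequality proves the claim.

For the fourth case, pad the procedure to exactly $n_0$ episodes. Let $\bar\nu$ be its behavior policy averaged over episodes and private randomness. The barycenter component of $\mu$ ensures $P_i\ll P^\mu$. The event $F=\{W_i(H)>4n_0\}$ has $P^\mu(F)\le1/(4n_0)$. The procedure therefore sees a trajectory in $F$ with probability at most $n_0P^{\bar\nu}(F)\le1/2$.

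Couple its runs under the returns $R=0$ and $R=\mathbf 1_F$. With probability at least $1/2-0.2>0$, the runs have the same output and both are accurate. The two values of target $i$ are $0$ and $P_i(F)$, so $P_i(F)\le\varepsilon/4$. ∎

### B.3 Proof of Proposition 4.5

Draw $J$, the passwords and the gate words independently and uniformly. A context repeats with probability at most $0.01$. At this cost in success probability, we may give every episode a fresh, independent gate word. Each episode then passes the gate with probability $\gamma$, whatever it plays.

Let $\mathbb P$ be the resulting joint law of the hidden parameters and the run. Let $\mathbb P_0$ be the corresponding law when all returns have mean $1/2$. Under $\mathbb P$, the output is $(J,\theta_J)$ with probability at least $0.89$. Under $\mathbb P_0$, the run is independent of $J$, so this probability is at most $1/k\le1/2$. Hence
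$$\mathrm{TV}(\mathbb P_0,\mathbb P)\ge0.39.\tag{7}$$
Let $I$ count the episodes that enter lock $J$, and $O$ those that open it. Independence of $J$ also gives $\mathbb E_0I\le\gamma n/k$.

**(a)** For $\Delta\le1/4$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\Vert\mathbb P)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0O\le3\Delta^2\,\mathbb E_0O .$$
By (7) and Pinsker's inequality, $\mathbb E_0O\ge1/(10\Delta^2)$. If $D=0$, then $O=I$. If $M=1$, the behavior policies are independent of the passwords, so an episode that enters lock $J$ opens it with probability $2^{-D}$. In both cases $\mathbb E_0O\le\gamma n/(k2^D)$, which proves (a).

**(b)** The two laws coincide on $\{O=0\}$, so (7) gives $\mathbb P_0(O\ge1)\ge0.39$. Put $\bar m=8\gamma n/k$. Then $\bar m\ge8\,\mathbb E_0I\ge1$ and $\mathbb P_0(I>\bar m)\le1/8$.

Work under $\mathbb P_0$, and condition on all sources of randomness except $\theta_J$. We reveal the bits of $\theta_J$ in order, starting with $d_0=0$ revealed bits. Suppose that the first $d_{j-1}$ bits determine the data before stage $j$. They then determine the number $m_j$ of episodes that enter lock $J$ in stage $j$. They also determine the *intended word* of each such episode, meaning the $D$ actions it would play if never stopped.

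Reveal further bits until the revealed prefix is not a prefix of any intended word, or until all $D$ bits are revealed. Let $d_j$ be the length reached. The first $d_j$ bits determine the data of stage $j$, and the remaining bits are still uniform. If the lock is ever opened, then $d_M=D$.

For an integer $x\ge0$, the event $d_j-d_{j-1}>x$ requires the next $x$ bits to match an intended word. Its conditional probability is at most $m_j2^{-x}$. When $m_j\le\bar m$, it follows that $d_j-d_{j-1}>\log_2\bar m+y$ has conditional probability at most $2^{1-y}$, for every real $y\ge0$. Integrating over $y$ shows that
$$V=\sum_{j=1}^M\big(d_j-d_{j-1}-\log_2\bar m\big)_+\mathbf 1\{m_j\le\bar m\}$$
has mean at most $3M$. Thus $\mathbb P_0(V>24M)\le1/8$.

Since $0.39>1/4$, some outcome has $O\ge1$, $I\le\bar m$ and $V\le24M$. For this outcome, $D\le M\log_2\bar m+24M$. This rearranges to (b). ∎

### B.4 Proof of Theorem 4.6

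**Upper bound.** Start from the KL-barycenter, with $\Lambda=N$, accuracy $\varepsilon/2$ and $\delta=0.1$. For $M=1$, use (1). For $M\ge2$, apply Theorem 4.2 with $M'=\min\{M,1+\lceil\log_2N\rceil\}$ stages. If $M'<M$, then $N^{1/M'}\le2$, so using fewer stages costs at most a factor of two.

**Lower bound.** Put $\ell=\log_2N$, so that $1\le\ell\le\sigma/(64\varepsilon)$. We use Example 4.4 three times. Each choice has $k\ge2$ and $k2^D\le N$, and hence $D+1\le\ell$. Each also has $\gamma\Delta\ge2\varepsilon$, so regret at most $\varepsilon$ requires selecting the best target.

*The term $\sigma/\varepsilon^2$.* Take $\gamma=1$, $D=0$ and $\Delta=2\varepsilon$. Let $k$ be the largest power of two not exceeding $\sigma$. By (3), $\sigma_*\le\sigma$. Proposition 4.5(a) gives $n\ge\sigma/(80\varepsilon^2)$ for every $M$. This is the classical bandit bound (Mannor and Tsitsiklis, 2004). It settles the case $M\ge2$, $\varepsilon N\le\sigma$.

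*One stage.* Take $k=2$ and $D=\lfloor\ell\rfloor-1$, so that $k2^D\ge N/2$. Let $\gamma$ be the largest power of two not exceeding $\min\{1,\sigma/(4\ell)\}$. Then $\gamma\ge8\varepsilon$ and $\gamma\ge1/(4\ell)$. Put $\Delta=2\varepsilon/\gamma\le1/4$. By (3), $\sigma_*\le1+2\gamma\ell\le1+\sigma/2\le\sigma$. Proposition 4.5(a) gives
$$n\ge\frac{\gamma N}{80\varepsilon^2}\ge\frac N{320\,\ell\,\varepsilon^2}.$$

*Several stages, with $\varepsilon N>\sigma$.* Let $\gamma$ be the power of two in $[8\varepsilon,16\varepsilon)$, and put $\Delta=1/4$. Let $k$ be the largest power of two not exceeding $\sigma/(32\varepsilon\ell)$. Then $2\le k\le N$ and $k\ge\sigma/(64\varepsilon\ell)$. With $D=\lfloor\log_2(N/k)\rfloor$, we have $2^D\ge N/(2k)\ge\varepsilon N/\sigma$. By (3), $\sigma_*\le1+\gamma k\ell\le\sigma$. Proposition 4.5(b) gives
$$n\ge2^{-37}\frac{\sigma}{\varepsilon^2\ell}\Big(\frac{\varepsilon N}\sigma\Big)^{1/M}.\qquad∎$$

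## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

**Upper bound.** We first show that, if $\sigma_*\le\sigma$, every trajectory with positive probability under a target has width at most $\sigma$. Let $\nu$ attain $\sigma_*$, and let $\tau$ be such a trajectory. Since the targets are deterministic, $\nu[\tau]\ge1/\sigma$. Each side branch $(s_h,a)$ extends to a trajectory with positive probability under some target, so also $\nu[s_h,a]\ge1/\sigma$. The telescoping identity
$$\nu[\tau]+\sum_h\sum_{a\ne a_h}\nu[s_h,a]=1$$
now gives $\omega(\tau)\le\sigma$.

We construct the starting policy by backward induction, as for contextual Shtarkov sums (Liu et al., 2024). Put $F(\tau)=1$ if $\tau$ is consistent with a target and has width at most $\sigma$, and $F(\tau)=0$ otherwise. Define
$$F(s_h)=\sum_aF(s_h,a),\qquad F(\tau_{h-1})=\max_xF(\tau_{h-1},x).$$
Choosing one observation after every prefix is the same as choosing an environment with deterministic observations. Hence $F(\tau_0)=\Lambda_\sigma$.

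Let $\mu(a\mid s_h)=F(s_h,a)/F(s_h)$ wherever $F(s_h)>0$, and let $\mu$ be arbitrary elsewhere. If $F(\tau)=1$, then
$$\mu[\tau]=\prod_h\frac{F(\tau_h)}{F(s_h)}\ge\prod_h\frac{F(\tau_h)}{F(\tau_{h-1})}=\frac1{\Lambda_\sigma}.$$
So $\mu$ has weights at most $\Lambda_\sigma\le N$ in every environment with $\sigma_*\le\sigma$. Applying (1) or Theorem 4.2 as in Appendix B.4, now with $\Lambda=\Lambda_\sigma$, proves the upper bound.

**Lower bound.** Fix an environment $\mathcal E$ attaining the lock number. Let $\Theta$ be the set of its $\Lambda_\sigma$ target trajectories of width at most $\sigma$. For $\theta\in\Theta$, let $\mathcal E_\theta$ emit the observations of $\theta$ while the actions agree with $\theta$, and end the episode after the first disagreement. Its return is $\mathbf 1\{\tau=\theta\}$.

In $\mathcal E_\theta$ the targets generate $\omega(\theta)$ trajectories. Choosing among them uniformly shows that $\sigma_*\le\sigma$. A target has value $1$ if its trajectory in $\mathcal E$ is $\theta$, and value $0$ otherwise. Each output is therefore correct for at most one $\theta$.

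Let $\theta$ be uniform on $\Theta$. Fix all randomness of the procedure, including that used to draw actions. Given the earlier data, each episode of a stage runs a deterministic policy. Call its trajectory in $\mathcal E$ its intended trajectory.

For an intended trajectory $\tau'$, define the *exit* of $\theta$ as the prefix of $\theta$ up to and including its first action that differs from $\tau'$. If there is no such action, the exit is $\theta$ itself. The longest of the exits in a stage determines all the others, and hence all the data of that stage.

For a given $\tau'$, at most $\sigma$ exits are possible. To see this, choose $\theta^\circ\in\Theta$ that agrees with $\tau'$ for the longest time. Every exit is either the exit of $\theta^\circ$ or a side branch of $\theta^\circ$, and there are at most $\omega(\theta^\circ)\le\sigma$ of these.

Each stage thus has at most $n\sigma$ possible outcomes, and the procedure has at most $(n\sigma)^M$ possible outputs. Its success probability is at most $(n\sigma)^M/\Lambda_\sigma$, and this remains true after averaging over its randomness. Hence $(n\sigma)^M\ge0.9\Lambda_\sigma$, which implies the claim. ∎

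### C.2 Proof of Corollary 5.2

We may take $C_0$ large enough that $n\ge4\sigma^2$. If $\Lambda_\sigma^{1/M}\le\sqrt n$, the upper bound of Theorem 5.1 is at most $n$. Conversely, if $M$ stages suffice, then $\Lambda_\sigma^{1/M}\le n\sigma/0.9\le n^2$. This proves the first claim.

For the second claim, it suffices to show that $2^{d'}\le\Lambda_\sigma\le\sigma^{d'}$. Take a complete binary tree of depth $d'$ in which every branch is followed by a target, and end the episode at its leaves. This gives $2^{d'}$ trajectories of width $d'+1\le\sigma$.

For the other inequality, we use a counting argument of Ben-David et al. (2009). By Littlestone (1988), some deterministic online predictor makes at most $d$ mistakes on every sequence of observations labeled by a target. Fix an environment with deterministic observations. A target trajectory of width at most $\sigma$ has at most $T=\min\{H,\lfloor\sigma\rfloor-1\}$ steps with $\deg(s_h)=2$. Number these steps in order, and record the set of numbers at which the predictor errs.

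Two distinct trajectories first differ at a common step of this kind, where the predictor errs on exactly one of them. Their recorded sets are therefore different. Each is a subset of $\{1,\dots,T\}$ with at most $d'=\min\{d,T\}$ elements, so
$$\Lambda_\sigma\le(T+1)^{d'}\le\sigma^{d'}.\qquad∎$$
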